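# The Value of Randomization in Worst-case Remote Estimation of a High-dimensional Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor with a fixed transmission budget reports an $n$-dimensional autoregressive source to a remote estimator. The source matrix is a multiple of an orthogonal matrix, and the noise lies in a fixed ball. Among deterministic strategies, a periodic schedule is known to minimize the worst-case maximum error. We determine how far this guarantee can be improved when the two agents share a random seed, the budget remains a hard constraint, and the cost is the worst-case expected maximum error. We assume that $n$ is large, that the budget and the period $\Delta$ are at least $n^5$ and $n^2$, and that the dynamics expand or contract by a bounded factor over one period. If the noise can react to past transmissions and estimates, the optimal relative improvement is $1/(4n)+O(n^{-3/2})$. If the noise is fixed in advance and $\ln\Delta/\ln n\to\infty$, it is $(1+o(1))(\ln n)/n$. Each result consists of an explicit event-triggered strategy and a matching bound for all randomized strategies.

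## I. Introduction

A battery-powered sensor can report only a small part of what it measures. Its designer must choose between reporting on a timetable and reporting in response to the data. The benefit of the second option has been studied under two models of uncertainty:

i) *Stochastic noise*: Threshold rules are optimal for several classes of sources [2], [3]. For a scalar integrator, event-triggered sampling reduces the quadratic cost of periodic sampling by a factor of $3$ [4]. For an isotropic $n$-dimensional integrator the factor is $1+2/n$ [5].

ii) *Worst-case noise*: Gagrani, Ouyang, Rasouli and Nayyar [1] considered a scaled orthogonal system with noise in a ball. They proved that no deterministic strategy has a smaller worst-case maximum error than the best open loop schedule. Antunes and Hespanha [6] obtained a related impossibility result for the $\ell_2$ gain, also for deterministic policies.

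A deterministic strategy can be simulated by whoever selects the noise. Against such a strategy, it makes no difference whether the noise is fixed in advance or reacts to the transmissions. Once the agents randomize, these become two different opponents, known in online computation as the *oblivious* and the *adaptive* adversary [7]. The first is the natural model for a physical disturbance that is arbitrary but unaffected by the radio.

In this paper, we find the value of the problem of [1] against both adversaries in high dimension. Let $J^*$ be the optimal deterministic cost, $K$ the budget, $\Delta$ the optimal period and $\lambda$ the scale factor of the dynamics. Suppose that the noise radius is constant, $K\ge n^5$, $\Delta\ge n^2$, and $|\lambda|^\Delta$ is bounded away from $0$ and $\infty$. As $n\to\infty$, the optimal costs against the adaptive and the oblivious adversary satisfy

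$$
\frac{J^{\rm ad}}{J^*}=1-\frac1{4n}+O(n^{-3/2}),\qquad
\frac{J^{\rm ob}}{J^*}=1-(1+o(1))\frac{\ln n}{n}.
$$

The second formula also requires $\ln\Delta/\ln n\to\infty$. In this regime, therefore, open loop scheduling is strictly suboptimal, and its loss is known to first order. Neither leading constant depends on the dynamics.

The logarithm comes from a rare event. A guess of the source's direction typically postpones one transmission by a fraction of order $1/n$ of a period. With probability about $1/n$, it postpones it by a fraction of order $(\ln n)/n$. We show that on a fixed trajectory that defeats the simpler strategies, such a delay can be amplified to a constant fraction of a period.

Our problem is closest to [1], whose model we keep and whose optimal cost is our benchmark. Online tracking within a hard tolerance is studied in [8], where the criterion is a competitive ratio. Randomized triggers are used in [9] to preserve Gaussian posteriors, and a randomly shifted grid is used in [10] to make updates rare against an oblivious adversary. We borrow three standard ideas. The lower bounds use random inputs, following Yao [11]. One strategy conveys information through the time of a transmission, as in [12]. It does so by pointing to the first suitable entry of a shared random list, as in [13].

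*Organization*: Section II collects facts about random directions, and Section III formulates the problem. Section IV converts error reductions into longer intervals between transmissions. Section V gives the strategies and the matching bounds, and Section VI concludes. The longer proofs are in the appendices.

*Notation and Concentration*: $X_{a:b}$ stands for $(X_a,\dots,X_b)$, norms are Euclidean, and $x_+=\max(x,0)$. The *direction* of $y$ is $y/\|y\|$, or a fixed unit vector if $y=0$. A *random direction* is a uniform point of the unit sphere of $\mathbb R^n$. We use the Azuma–Hoeffding inequality in the following form [14].

**Property 1.** Let $W_1,\dots,W_P$ be adapted to a filtration $(\mathcal F_j)$ and take values in an interval of length $w$. Let $\Sigma=\sum_j(W_j-\mathbb E[W_j\mid\mathcal F_{j-1}])$. For $x>0$, each of the events $\Sigma\ge Pwx$ and $\Sigma\le -Pwx$ has probability at most $e^{-2Px^2}$.

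## II. Random Directions in High Dimension

Let $u$ be a random direction and let $\xi$ be its inner product with a fixed unit vector.

**Lemma 1.** For all sufficiently large $n$:

1. For $y\in\mathbb R^n$ and $0<\varrho<1$,
$$
\mathbb P(\|u-y\|\le\varrho)\le \mathbb P\big(\xi\ge\sqrt{1-\varrho^2}\big)\le\frac{\varrho^{\,n-1}}{\sqrt{2\pi(n-1)(1-\varrho^2)}}.
$$
2. For $n^{-1/2}\le\beta\le n^{-1/3}$, we have $\mathbb P(\xi\ge\beta)\ge c\,e^{-n\beta^2/2}/(\beta\sqrt n)$, where $c>0$ is absolute.
3. $\mathbb E\xi_+^2=1/(2n)$, $\mathbb E\xi^4=O(n^{-2})$ and $\mathbb E|\xi|^3=O(n^{-3/2})$.

*Proof.* See Appendix A. ∎

## III. Problem Formulation

The source starts at $X_0=0$ and evolves in $\mathbb R^n$ as

$$
X_t=\lambda AX_{t-1}+N_t,\qquad \|N_t\|\le a,\qquad t=1,\dots,T, \tag{1}
$$

where $A$ is orthogonal and $a>0$. When the sensor chooses $U_t=1$, the estimator receives $Y_t=X_t$. When $U_t=0$, it receives a blank. The budget $K$ satisfies $1\le K<T$.

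The two agents share a random seed $S$. A *strategy* consists of measurable maps

$$
U_t=f_t(X_{1:t},S),\qquad \hat X_t=g_t(Y_{1:t},S)
$$

such that $\sum_tU_t\le K$ for every noise sequence and every seed. Let $\mathcal E=\max_{t\le T}\|X_t-\hat X_t\|$.

An *oblivious* adversary chooses $N_{1:T}$ in advance. An *adaptive* adversary chooses $N_t$ as a function of $N_{1:t-1}$, $Y_{1:t-1}$ and $\hat X_{1:t-1}$. Both know the strategy but not the seed.

**Problem 1.** Determine

$$
J^{\rm ob}=\inf_{\mathbf f,\mathbf g}\ \sup_{\text{oblivious}}\mathbb E[\mathcal E],
\qquad
J^{\rm ad}=\inf_{\mathbf f,\mathbf g}\ \sup_{\text{adaptive}}\mathbb E[\mathcal E].
$$

Put $r_k=a\sum_{j=0}^{k-1}|\lambda|^j$. By [1, Lemma 9], the optimal cost over deterministic strategies is

$$
J^*=r_{\Delta-1},\qquad \Delta=\Big\lceil\frac{T+1}{K+1}\Big\rceil, \tag{2}
$$

and it is attained by transmitting every $\Delta$ slots. Hence $J^{\rm ob}\le J^{\rm ad}\le J^*$. Note that $(K+1)(\Delta-1)\le T<(K+1)\Delta$.

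**Remark 1.** Letting an adversary randomize independently of $S$ changes neither supremum. To prove a lower bound, it is therefore enough to give one random adversary and bound the expected cost for each fixed seed.

Write $\lambda A=|\lambda|\tilde A$ with $\tilde A$ orthogonal. Multiplying $X_t$, $N_t$ and $\hat X_t$ by $\tilde A^{-t}$ preserves all norms and all information. We may thus take $A=I$ and $\lambda\ge0$ in the constructions and proofs.

Our first observation is that any gain requires the sensor to react to the source.

**Lemma 2.** If $U_t$ must be a function of $(Y_{1:t-1},S)$ alone, then both values in Problem 1 equal $J^*$.

*Proof.* See Appendix B. ∎

The remaining results use the following assumption.

**Assumption 1.** For a fixed $M>0$,

$$
e^{-M}\le|\lambda|^\Delta\le e^{M},\qquad K\ge n^5,\qquad \Delta\ge n^2,
$$

and $n$ exceeds a threshold that depends only on $M$.

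The condition on $\lambda$ always holds when $|\lambda|=1$. From now on, all constants, including those in $O(\cdot)$, depend only on $M$. The letters $c$ and $C$ denote positive constants that may change between occurrences. We write $\omega=n^{-3/2}$.

## IV. A Rescaled Problem

We choose units in which the target error is $1$ and silence is always safe for one unit of time.

Let $\varkappa(x)=x/(1-e^{-x})$, with $\varkappa(0)=1$. This function is smooth and positive. For a target relative gain $G\in[0,2(\ln n)/n]$, define

$$
L=\Big\lfloor\frac{\Delta}{1+G/\varkappa(\Delta\ln\lambda)}\Big\rfloor,\qquad
h=\frac1L,\qquad \mu=L\ln\lambda,\qquad \kappa=\varkappa(\mu).
$$

In the *units of level $G$*, time is measured in multiples of $L$ slots and length in multiples of $r_L$. Times then lie on the grid $h\mathbb Z$, and the horizon is $Th$. We have $h\le2n^{-2}$ and $|\mu|\le M$. All estimates below are uniform in $G$.

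For real $t$, let $R(t)=(e^{\mu t}-1)/(e^\mu-1)$, with $R(t)=t$ if $\mu=0$. Then $R(kh)=r_k/r_L$, $R(1)=1$, $R'(1)=\kappa$, and

$$
R(p+q)=e^{\mu q}R(p)+R(q)\qquad(p,q\in\mathbb R). \tag{3}
$$

On $[-1,3]$, the derivative $R'$ lies between positive constants and $R''$ is bounded.

Let $D(s,t)=X_t-e^{\mu(t-s)}X_s$ be the error of predicting $X_t$ from $X_s$. For $s\le t\le t'$, (1) gives

$$
D(s,t')=e^{\mu(t'-t)}D(s,t)+D(t,t'),\qquad \|D(s,t)\|\le R(t-s). \tag{4}
$$

Consequently, for intervals $[s,t]$ and $[s',t']$ of length at most $3$,

$$
\|D(s,t)-D(s',t')\|=O(|s-s'|+|t-t'|). \tag{5}
$$

If the noise has full magnitude and constant direction $V$ on $(s,t]$, then $D(s,t)=R(t-s)V$.

**Lemma 3.** In the units of level $G$,

$$
\Big|\frac{Th}{K}-1-\frac G\kappa\Big|\le\omega,\qquad
\Big|\frac{r_L}{J^*}-(1-G)\Big|\le\omega.
$$

*Proof.* We have $T/K=\Delta(1+O(n^{-2}))$ and $\mu-\Delta\ln\lambda=O(G+n^{-2})$. Thus both $Th/K$ and $(\Delta-1)h$ equal $1+G/\kappa+O(G^2+n^{-2})$. It follows that

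$$
J^*/r_L=R((\Delta-1)h)=1+G+O(G^2+n^{-2}).
$$

Finally, $G^2+n^{-2}=o(\omega)$. ∎

A relative gain of $G$ therefore corresponds to a mean spacing of about $1+G/\kappa$ between transmissions. The next lemma shows that the mean spacing suffices even under a hard budget. When analyzing our constructions, we continue the source beyond the horizon with zero noise.

**Lemma 4.** Fix one of the two classes of adversaries and use the units of level $G$. Consider a rule with no budget constraint that always keeps the error at most $1$ and runs in phases. Each phase contains $m\le2\ln^2n$ transmissions, ends with one of them, and lasts between $m$ and $2m$ time units.

Suppose that against every adversary in the class, each phase has expected duration at least $m(1+G/\kappa+5\omega)$ given the past. Then the corresponding value in Problem 1 is at most $(1-G+2\omega)J^*$.

*Proof.* See Appendix C. ∎

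## V. Asymptotically Optimal Strategies

We treat the oblivious adversary in four steps and then turn to the adaptive one.

**Step 1: A limit on every strategy**

Let the noise keep a fresh random direction throughout each of slightly more than $K$ blocks. The sensor must then leave some blocks unreported, and the estimator must guess their directions. This gives the following bound.

**Lemma 5.** Under Assumption 1,

$$
\frac{J^{\rm ob}}{J^*}\ge1-\frac{\ln n-\frac12\ln\ln n+C}{n}.
$$

*Proof.* See Appendix B. ∎

**Step 2: Plain and tilted cycles**

Our strategies consist of *cycles*. A cycle starts at a time $s$ at which the estimator knows $X_s$. During silence the estimate is

$$
\hat X_t=e^{\mu(t-s)}X_s+o_t,
$$

where the offset $o_t$ is known to both agents and is zero for $t\le s+1$. The sensor transmits at the first time this estimate would have error greater than $1$, and at $s+2$ at the latest. The transmission ends the cycle and makes the error zero.

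The error in a cycle never exceeds $1$. By (4), every cycle lasts more than one time unit, whatever its offset.

A *plain* cycle has zero offset. Write its end time as

$$
\tau(s)=s+1+\sigma(s),
$$

and call $\sigma(s)\in(0,1]$ the *slack* at $s$. If $\sigma(s)<1$, then $1<\|D(s,\tau(s))\|\le R(1+\sigma(s))$, and we let $v(s)$ be the direction of $D(s,\tau(s))$. By (5), there is a constant $C_0$ such that

$$
\|D(t,t')-v(s)\|\le C_0\big(\sigma(s)+|t-s|+|t'-s-1|\big)\qquad(0\le t'-t\le3). \tag{6}
$$

For $z\in[0,1]$, let $\gamma(z)=\sqrt{R(1+z)^2-1}$. This function is increasing, and

$$
\gamma(z)^2=2\kappa z+O(z^2),\qquad \gamma(z)^2\ge cz. \tag{7}
$$

For a unit vector $u$, a *$(u,z)$-tilted* cycle uses $o_t=\gamma(z)u$ for $t>s+1$. Expanding the square shows when a tilt succeeds:

$$
\|y\|\le R(1+z)\ \text{ and }\ \langle y,u\rangle\ge\gamma(z)
\quad\Longrightarrow\quad \|y-\gamma(z)u\|\le1. \tag{8}
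$$

The next lemma says that a trajectory can conceal the direction $v(s)$ for at most $\sigma(s)$ time units.

**Lemma 6.** If $\sigma(s)<1$ and $r\in[0,1]$ is on the grid, then

$$
\langle D(s,s+r),v(s)\rangle\ge R(r-\sigma(s)).
$$

*Proof.* Let $q=1+\sigma(s)-r$. By (4),

$$
1<\langle D(s,\tau(s)),v(s)\rangle\le e^{\mu q}\langle D(s,s+r),v(s)\rangle+R(q).
$$

By (3), $1=e^{\mu q}R(r-\sigma(s))+R(q)$. Subtracting gives the claim. ∎

**Step 3: Growth of a delay**

Consider two runs of plain cycles on the same trajectory, one starting slightly later than the other. The delay grows if it is large compared with the slack and successive directions are not appreciably aligned.

**Lemma 7.** There are constants $b\in(1,2]$, $H\ge1$ and $\chi,\zeta\in(0,1/4)$ with the following property. Let $s'=\tau(s)$ and let $\ell\in(0,\zeta]$ be on the grid. If

$$
\sigma(s)\le\ell/H,\qquad \sigma(s')\le\ell/H,\qquad \langle v(s),v(s')\rangle\le\chi,
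$$

then $\tau(s+\ell)\ge s'+b\ell$.

*Proof.* See Appendix D. ∎

The lemma remains true if $\zeta$ is decreased. We may therefore also require

$$
\gamma(\zeta)+C_0\zeta\le\chi/2. \tag{9}
$$

**Step 4: A strategy for oblivious noise**

Fix $\varepsilon\in[1/\ln n,1/2]$ and let $\Lambda=\ln n-7\ln\ln n$. Let $\eta$ be $\Lambda/(\kappa n)$ rounded down to the grid, and put

$$
\delta=(1-\varepsilon)\eta,\qquad m=\lceil\ln^2n\rceil,\qquad
B=H\sup_{j\ge1}(j+2)b^{1-j},\qquad \beta=\frac{4\gamma(B\delta)}{\varepsilon}.
$$

Here $B$ is a constant, and $\eta$ and $\delta$ are of order $(\ln n)/n$.

A phase consists of $m$ cycles, numbered $0,\dots,m-1$. For each phase, the seed supplies a fresh mode, an index $I$ uniform on $\{1,\dots,m-1\}$, a random direction $u$, and a random direction $u_t$ for every grid time $t$. These are all independent. Cycles are plain except as specified by the mode.

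1. **Plain mode**, with probability $1-1/\ln n$. No cycle is modified.

2. **Extrapolation mode**, with probability $1/(2\ln n)$. Cycle $I$ is $(\hat v,\zeta)$-tilted, where $\hat v$ is the direction of $D$ over cycle $I-1$. The estimator knows the states at both ends of that cycle, so it can compute $\hat v$.

3. **Guessing mode**, with probability $1/(2\ln n)$. Two cycles are modified.
   - Cycle $I-1$, which starts at a time $s$, is $(u,\eta+2/n)$-tilted. The sensor also watches for the time $s'=\tau(s)$ at which a plain cycle would have ended. If the cycle survives to $s'+\eta$, the sensor computes the direction $w$ of $D(s',s'+\eta)$. It then transmits at the first $t>s'+\eta$ with $\langle u_t,w\rangle\ge\beta$, unless the cycle has already ended.
   - Cycle $I$ is $(u_t,B\delta)$-tilted, where $t$ is its starting time.

The estimator does not need to know $s'$, $w$, or the reason for a transmission. The extra stopping rule acts only after $s+1$, so all cycles still last between $1$ and $2$ time units.

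Each mode handles one kind of trajectory. Plain mode collects the slack when there is enough of it, and extrapolation mode exploits aligned directions. On the remaining trajectories, a lucky guess lets the sensor see part of the next direction and signal it through the transmission time. Lemma 7 then amplifies the resulting delay.

**Lemma 8.** There is a constant $C$ such that, if $\Delta\ge n^{C/\varepsilon^2}$, then for every fixed noise sequence and every starting time, a phase has expected duration at least $m(1+\delta-C/n)$.

*Proof.* See Appendix D. ∎

**Theorem 1.** Under Assumption 1, there is a constant $C$, depending only on $M$, such that

$$
1-\frac{J^{\rm ob}}{J^*}\le\frac{\ln n-\frac12\ln\ln n+C}{n}.
$$

If in addition $\varepsilon\in[1/\ln n,1/2]$ and $\Delta\ge n^{C/\varepsilon^2}$, then

$$
1-\frac{J^{\rm ob}}{J^*}\ge\frac{(1-\varepsilon)\ln n-7\ln\ln n-C}{n}.
$$

In particular, if $n\to\infty$ and $\ln\Delta/\ln n\to\infty$ with $M$ fixed, then

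$$
1-\frac{J^{\rm ob}}{J^*}=(1+o(1))\frac{\ln n}{n}.
$$

*Proof.* The first inequality is Lemma 5.

For the second, use the units of level $G=((1-\varepsilon)\Lambda-C_1)/n$. Then $\delta\ge G/\kappa+C_1/(\kappa n)-h$. If the constant $C_1$ is large enough, Lemma 8 verifies the hypothesis of Lemma 4. Thus $J^{\rm ob}\le(1-G+2\omega)J^*$.

For the last statement, take $\varepsilon=\max\{1/\ln n,\sqrt{C\ln n/\ln\Delta}\}$. ∎

**Remark 2.** Taking $\varepsilon=1/2$ shows that the gain has order $(\ln n)/n$ once $\Delta$ exceeds a fixed power of $n$. Taking $\varepsilon=1/\ln n$ shows that it is $(\ln n-\Theta(\ln\ln n))/n$ once $\Delta\ge\exp(C\ln^3n)$.

### A. Adaptive noise

An adaptive adversary can choose a new direction after every transmission, which prevents a delay from growing. To first order, the best response is to make one independent guess per cycle and increase the tilt gradually.

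**Theorem 2.** Under Assumption 1,

$$
1-\frac{J^{\rm ad}}{J^*}=\frac1{4n}+O(n^{-3/2}).
$$

This gain is attained, through Lemma 4, by cycles with offsets $o_{s+1+z}=\gamma(z)u$, where $u$ is a fresh random direction in each cycle.

*Proof.* See Appendix E. ∎

**Remark 3.** For deterministic strategies, letting the estimator request the transmissions is as good as letting the sensor decide [1, Remark 4]. Under Assumption 1, Lemma 2 and Theorem 2 show that this equivalence fails for randomized strategies, against either adversary.

## VI. Conclusion

We determined to first order how much shared randomness improves the worst-case guarantee of [1] in high dimension. Under Assumption 1, the relative gain is asymptotic to $1/(4n)$ against adaptive noise. Against oblivious noise it is asymptotic to $(\ln n)/n$ when the period is superpolynomial in $n$. The larger gain comes from the amplification of rare delays along a fixed trajectory.

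We have not determined the value in a fixed dimension or the coefficient of $\ln\ln n$. It also remains open whether the leading constant in Theorem 1 persists for periods as short as $n^2$.

## Appendix A: Proof of Lemma 1

The density of $\xi$ on $[-1,1]$ is $c_n(1-x^2)^{(n-3)/2}$, where

$$
c_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}.
$$

Log-convexity of the gamma function gives $\sqrt{(n-2)/(2\pi)}\le c_n\le\sqrt{(n-1)/(2\pi)}$.

1) If $\|u-y\|\le\varrho<1$, then $y\ne0$ and

$$
\Big\langle u,\frac y{\|y\|}\Big\rangle\ge\frac{1-\varrho^2+\|y\|^2}{2\|y\|}\ge\sqrt{1-\varrho^2}.
$$

This proves the first inequality. With $\beta=\sqrt{1-\varrho^2}$, the second follows from

$$
\mathbb P(\xi\ge\beta)\le\frac{c_n}\beta\int_\beta^1x(1-x^2)^{(n-3)/2}\,dx
=\frac{c_n\varrho^{\,n-1}}{(n-1)\beta}.
$$

2) For $x\in[\beta,\beta+1/(n\beta)]$, we have $x^2\le\beta^2+3/n\le 1/2$ and $nx^4=O(1)$. Since $\ln(1-x^2)\ge-x^2-x^4$, the density on this interval is at least $c\sqrt n\,e^{-n\beta^2/2}$. Integrating gives the bound.

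3) By symmetry, $\mathbb E\xi_+^2=\frac12\mathbb E\xi^2=1/(2n)$. The fourth moment is $3/(n(n+2))$, and the third is bounded by Hölder's inequality. ∎

## Appendix B: Proofs of Lemmas 2 and 5

### Proof of Lemma 2

The periodic schedule is admissible, so only the lower bound is needed. Take $K+1$ consecutive blocks of $\Delta-1$ slots. In block $j$, let $N_t=aV_j$, where the $V_j$ are independent random directions. Fix the seed.

Some block contains no transmission. Because $U_t$ depends only on past outputs, the event that $j$ is the first such block is determined by $V_{1:j-1}$. On this event, the error at the end of block $j$ is $\|r_{\Delta-1}V_j-y\|$, where $y$ is determined by $V_{1:j-1}$. The vector $V_j$ is symmetric, and $\|x-y\|+\|-x-y\|\ge2\|x\|$ for all $x$. Hence the conditional mean of this error is at least $r_{\Delta-1}=J^*$. Remark 1 completes the proof. ∎

### Proof of Lemma 5

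Use the units of level $G=C/n$, with $C$ large enough that $G/\kappa\ge4/n$. By Lemma 3, the horizon contains $P=\lfloor Th\rfloor\ge K(1+3/n)$ blocks of unit length. In particular, $P-K\ge2P/n$.

In block $j$, let the noise have full magnitude and an independent random direction $V_j$. Then $X_j=e^\mu X_{j-1}+V_j$. Put

$$
\varrho=1-\frac{\ln n-\frac12\ln\ln n}{n}.
$$

Fix the seed, and let $\hat x_j$ be the estimate that would be produced at time $j$ if block $j$ were silent. It is determined by $V_{1:j-1}$. Let $F_j$ be the event $\|X_j-\hat x_j\|\le\varrho$. This event is defined whether or not the block is actually silent. By Lemma 1,

$$
\mathbb P(F_j\mid V_{1:j-1})\le(1+o(1))\frac{\sqrt{\ln n}/n}{\sqrt{4\pi\ln n}}\le\frac1n.
$$

At least $P-K$ blocks are silent. So if $\mathcal E\le\varrho$, at least $2P/n$ of the events $F_j$ occur. By Property 1, this has probability at most $e^{-2P/n^2}\le1/n$.

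Returning to the original units and using Remark 1 and Lemma 3, we get

$$
J^{\rm ob}\ge(1-1/n)\varrho\,r_L\ge(\varrho-O(1/n))J^*. \qquad ∎
$$

## Appendix C: Proof of Lemma 4

Reserve $K'=\lceil\omega K\rceil$ transmissions, and run the rule for at most $P=\lfloor(K-K')/m\rfloor$ phases. If these end before the horizon, transmit every $\lceil T/K'\rceil$ slots from then on, and predict from the last sample with zero offset. This strategy always respects the budget.

We have $Pm\ge(1-2\omega)K$. By Property 1, except with probability

$$
e^{-2P\omega^2}\le\exp\big(-n^2/(2\ln^2n)\big),
$$

the $P$ phases last at least

$$
Pm(1+G/\kappa+4\omega)\ge K(1+G/\kappa+\omega)\ge Th.
$$

The last inequality is Lemma 3. In this case the reserve is not used, and $\mathcal E\le1$.

In the exceptional case, transmissions are $O(1/\omega)$ time units apart, so (4) gives $\mathcal E\le e^{O(1/\omega)}$. Therefore

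$$
\mathbb E[\mathcal E]\le1+\exp\Big(O(n^{3/2})-\frac{n^2}{2\ln^2n}\Big)\le1+\frac\omega2.
$$

Multiplying by $r_L\le(1-G+\omega)J^*$ proves the lemma. ∎

## Appendix D: Proofs of Lemmas 7 and 8

### Proof of Lemma 7

Both $\kappa$ and $\kappa-\mu=R'(0)$ are positive and continuous in $\mu$. Thus $\kappa-\mu_+\ge2c_0$ for some constant $c_0>0$. Choose $b\in(1,2]$ with $(b-1)M\le c_0$, so that

$$
\kappa-b\mu_+\ge c_0.
$$

In this proof, the implied constants do not depend on $H$, $\chi$ or $\zeta$.

Since $s'+b\ell<s+\ell+2$, it suffices to show that $\|D(s+\ell,t)\|\le1$ at all grid times $t\in(s+\ell,s'+b\ell]$. For $t\le s'$, this follows from (4), because $\sigma(s)\le\ell$.

Now let $t=s'+r$ with $0<r\le b\ell$. Put $y=D(s+\ell,s')$ and $d=D(s',s'+r)$, so that $D(s+\ell,t)=e^{\mu r}y+d$. By (4) and (6),

$$
\|y\|^2\le R(1-\ell+\ell/H)^2=1-2\kappa\ell+O(\ell/H+\ell^2),\qquad \|y-v(s)\|=O(\ell).
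$$

Also $\|d\|\le R(r)=O(\ell)$. Applying Lemma 6 at $s'$ gives

$$
\|d-R(r)v(s')\|^2\le2R(r)\big(R(r)-R(r-\sigma(s'))\big)=O(\ell^2/H).
$$

Hence $\langle y,d\rangle\le\chi R(r)+O(\ell H^{-1/2}+\ell^2)$. Combining these estimates,

$$
\begin{aligned}
\|e^{\mu r}y+d\|^2
&\le1-2\kappa\ell+2\mu_+b\ell+C\ell(\chi+H^{-1/2}+\zeta)\\
&\le1-2c_0\ell+C\ell(\chi+H^{-1/2}+\zeta).
\end{aligned}
$$

This is at most $1$ when $\chi$, $1/H$ and $\zeta$ are small enough. ∎

### Proof of Lemma 8

Let the phase start at $s_0$. Define the reference times $s_{k+1}=\tau(s_k)$, and write $\sigma_k=\sigma(s_k)$ and, where it is defined, $v_k=v(s_k)$. The noise is fixed, so these quantities are not random.

Let $t_k$ be the actual starting time of cycle $k$, and let $t_m$ be the end of the phase. Put $W=t_m-s_0-m$. Every cycle lasts at least one unit, and $s_k\ge s_0+k$. Therefore

$$
W\ge0,\qquad W\ge t_k-s_k\quad(0\le k\le m). \tag{10}
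$$

Let $k_0$ be the least positive integer with $b^{k_0-1}B\delta>\zeta$. Then $k_0=O(\ln n)$. We will show that

$$
\mathbb EW\ge\Big(1-\frac1{\ln n}\Big)(m-k_0-1)\delta. \tag{11}
$$

The right side equals $m(\delta-O(1/n))$, so (11) proves the lemma.

**Case 1:** $\sum_{k<m}\sigma_k\ge(m-k_0-1)\delta$.

In plain mode $W=\sum_{k<m}\sigma_k$, which gives (11).

In the remaining cases we assume that Case 1 fails. Then $\sigma_k<m\delta=O((\ln^3n)/n)$ for every $k<m$, so all the directions $v_0,\dots,v_{m-1}$ are defined.

**Case 2:** $\langle v_{i-1},v_i\rangle>\chi$ for some $i\in\{1,\dots,m-1\}$.

With probability at least $1/(2m\ln n)$, the phase is in extrapolation mode with $I=i$. Then $t_i=s_i$ and $\hat v=v_{i-1}$. For grid times $t\in(s_i+1,s_i+1+\zeta]$, we have $\|D(s_i,t)\|\le R(1+\zeta)$. Moreover, (6) and (9) give

$$
\langle D(s_i,t),v_{i-1}\rangle\ge\chi-C_0(m\delta+\zeta)\ge\gamma(\zeta).
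$$

By (8), cycle $i$ lasts at least $1+\zeta$. Thus $\mathbb EW\ge\zeta/(2m\ln n)\ge m\delta$.

**Case 3:** $\langle v_{k-1},v_k\rangle\le\chi$ for all $k\in\{1,\dots,m-1\}$.

We first claim that some $i\in\{1,\dots,m-k_0-1\}$ satisfies

$$
\sigma_{i+j}\le(j+1)\delta\qquad(0\le j\le k_0). \tag{12}
$$

If not, assign to each such $i$ an index $k\in[i,m-1]$ with $\sigma_k>(k-i+1)\delta$. A given $k$ is assigned to at most $\sigma_k/\delta$ values of $i$. Summing over $k$ would put us in Case 1, which proves the claim.

Fix such an $i$ and condition on guessing mode with $I=i$. This event has probability at least $1/(2m\ln n)$. In the notation of Step 4, $s=s_{i-1}$ and $s'=s_i$.

*(a) The guess.* Put $z=\eta+2/n$, and consider grid times $t\in(s+1,s'+\eta+1/n]$. All of them precede $s+2$.

For $t<s'$, we have $\|D(s,t)\|\le1$ by the definition of $s'$. For $t\ge s'$, split the interval at $s'-h$ and set $r=t-s'+h\le z$. Then (3) and (4) give

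$$
\|D(s,t)\|\le e^{\mu r}+R(r)=R(1+r)\le R(1+z).
$$

By (6), $\|D(s,t)-v_{i-1}\|\le Cm\delta$ at all the times considered. Let $E_1$ be the event

$$
\langle u,v_{i-1}\rangle\ge\beta_0:=\gamma(z)+Cm\delta.
$$

On $E_1$, (8) shows that the error test triggers no transmission up to time $s'+\eta+1/n$.

By (7), $n\beta_0^2/2=n\kappa z+o(1)=\Lambda+O(1)$. Lemma 1 therefore gives

$$
\mathbb P(E_1)\ge\frac{c\,e^{-\Lambda}}{\sqrt{\ln n}}=\frac{c\,(\ln n)^{13/2}}{n}. \tag{13}
$$

*(b) The signal.* The direction $w$ of $D(s',s'+\eta)$ is not random. Since $\sigma_i\le(1-\varepsilon)\eta$, Lemma 6 gives

$$
\langle w,v_i\rangle\ge\frac{R(\varepsilon\eta)}{R(\eta)}\ge\frac\varepsilon2.
$$

By (7), $n\beta^2$ is of order $(\ln n)/\varepsilon^2$, so $n^{-1/2}\le\beta\le n^{-1/3}$. By Lemma 1, each $u_t$ passes the test $\langle u_t,w\rangle\ge\beta$ with probability at least $n^{-C'/\varepsilon^2}$, for a constant $C'$.

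The window $(s'+\eta,s'+\eta+1/n]$ contains $\lfloor L/n\rfloor$ grid times, and $L\ge\Delta/2$. If $\Delta\ge n^{(C'+1)/\varepsilon^2}$, some time in the window passes with probability at least $1/2$.

Condition on the first passing time $t$. The vector $u_t$ is then uniform on a cap centered at $w$, so its component orthogonal to $w$ is symmetric. With conditional probability at least $1/2$,

$$
\langle u_t,v_i\rangle\ge\langle u_t,w\rangle\langle w,v_i\rangle\ge\frac{\beta\varepsilon}{2}=2\gamma(B\delta). \tag{14}
$$

Let $E_2$ be the event that some time in the window passes and the first such time satisfies (14). It is independent of $E_1$ and has probability at least $1/4$.

On $E_1\cap E_2$, this first passing time is $t_i$. For grid times $t'\in(t_i+1,t_i+1+B\delta]$, we have $\|D(t_i,t')\|\le R(1+B\delta)$, and (6) and (7) give

$$
\|D(t_i,t')-v_i\|=O(\delta)\le\gamma(B\delta).
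$$

By (14) and (8), cycle $i$ lasts at least $1+B\delta$. Since $t_i\ge s_i+\eta\ge s_i+\sigma_i$,

$$
t_{i+1}\ge s_{i+1}+B\delta. \tag{15}
$$

*(c) Amplification.* On $E_1\cap E_2$, let $\ell_j=t_{i+j}-s_{i+j}$. Suppose that $\ell_j\le\zeta$ for all $1\le j\le k_0$. We show by induction that $\ell_j\ge b^{j-1}B\delta$. The case $j=1$ is (15). If the bound holds for some $j<k_0$, then the definition of $B$ and (12) give

$$
\ell_j\ge H(j+2)\delta\ge H\max\{\sigma_{i+j},\sigma_{i+j+1}\}.
$$

Cycle $i+j$ is plain and $\langle v_{i+j},v_{i+j+1}\rangle\le\chi$. Lemma 7 yields $\ell_{j+1}\ge b\ell_j$, completing the induction.

It follows that $\ell_{k_0}>\zeta$, a contradiction. So some $\ell_j$ exceeds $\zeta$, and (10) gives $W\ge\zeta$ on $E_1\cap E_2$. Using (13),

$$
\mathbb EW\ge\frac1{2m\ln n}\cdot\frac{c(\ln n)^{13/2}}n\cdot\frac\zeta4
\ge\frac{c'(\ln n)^{7/2}}{n}\ge m\delta
$$

for a constant $c'>0$ and large $n$. This proves (11) in the last case. ∎

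## Appendix E: Proof of Theorem 2

### Upper bound on the cost

Consider a cycle that starts at $s$ and uses the offsets $o_{s+1+z}=\gamma(z)u$. Condition on the past. Nothing the adversary observes up to time $s+1$ depends on $u$, so $D(s,s+1)$ is independent of $u$. Write $D(s,s+1)=\alpha y$ with $\|y\|=1$ and $\alpha\in[0,1]$. Then $\xi=\langle y,u\rangle$ has the law of Section II.

Whatever the adversary does afterwards, at each grid value $z\in[0,1]$ we have

$$
D(s,s+1+z)=\alpha e^{\mu z}y+d,\qquad \|d\|\le R(z).
$$

Choose a constant $z_0\in(0,1)$ with $R(z_0)+\gamma(z_0)\le1$, and a constant $C$ with $|e^{\mu z}-1|+R(z)\le Cz$ on $[0,1]$. Suppose that

$$
z\le z_0,\qquad \gamma(z)+Cz\le\xi. \tag{16}
$$

The function $\phi(x)=\|xe^{\mu z}y+d-\gamma(z)u\|$ is convex. The choice of $z_0$ gives $\phi(0)\le1$. The vector $e^{\mu z}y+d$ has norm at most $R(1+z)$ by (3), and its inner product with $u$ is at least $\xi-Cz\ge\gamma(z)$. Thus (8) gives $\phi(1)\le1$, and so $\phi(\alpha)\le1$.

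Condition (16) is preserved when $z$ decreases. The cycle therefore lasts at least $1+z$ for every real $z\ge0$ that satisfies it.

By (7), $\gamma(z)+Cz\le\sqrt{2\kappa z}+C'z$ for a constant $C'$. For a large enough constant $C''$, the number

$$
z=\frac{\xi_+^2}{2\kappa}-C''\xi_+^3
$$

satisfies (16) whenever it is positive. Indeed, positivity forces $0<\xi<1/(2\kappa C'')$, so $z\le z_0$. Moreover, $\sqrt{2\kappa z}\le\xi-\kappa C''\xi^2$ and $C'z\le C'\xi^2/(2\kappa)$.

Every cycle lasts at least one unit, so Lemma 1 shows that the expected length is at least $1+1/(4\kappa n)-O(\omega)$. Apply Lemma 4 with $m=1$ and $G=1/(4n)-C_2\omega$, for a large constant $C_2$. This gives

$$
J^{\rm ad}\le\Big(1-\frac1{4n}+O(\omega)\Big)J^*.
$$

### Lower bound on the cost

Use the units of level $G=1/(4n)+C_3\omega$, where $C_3$ is a constant with $C_3\ge4\kappa$. By Lemma 3,

$$
Th\ge K\Big(1+\frac1{4\kappa n}+3\omega\Big). \tag{17}
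$$

Fix a strategy and its seed. Extend it beyond the horizon by silence and the estimate $0$.

The adversary plays in rounds. In each round it draws a fresh random direction $V$ and applies noise of full magnitude in that direction. The round ends at the next transmission or after two time units, whichever comes first.

Condition on the history at the start $s$ of a round. The estimates $\hat x_t$ that would be produced under continued silence are then fixed. If the round continued, the state would be

$$
x_t=e^{\mu(t-s)}X_s+R(t-s)V.
$$

Let $Z$ be the largest grid value $z\in[0,1]$ such that $\|x_t-\hat x_t\|\le1$ at all grid times in $(s+1,s+1+z]$. For a grid value $z\in(0,1]$, Lemma 1 with $\varrho=1/R(1+z)$ gives

$$
\mathbb P(Z\ge z)\le\mathbb P\big(\xi\ge\gamma(z)/R(1+z)\big).
$$

By (7), the event on the right implies first that $z=O(\xi_+^2)$, and then that $z\le\xi_+^2/(2\kappa)+O(\xi^4)$. Summing over the grid, and applying Markov's inequality to $\xi^4$ for $z=1$, we obtain

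$$
\mathbb EZ\le\frac1{4\kappa n}+O(n^{-2}),\qquad \mathbb P(Z=1)=O(n^{-2}).
$$

Consider the first $Q=K+1+\lceil\omega K\rceil$ rounds, with values $Z_1,\dots,Z_Q$. Apply Property 1 with $x=\omega/2$ to the $Z_j$ and to the indicators of $Z_j=1$. Except with probability $2e^{-n^2/2}$, at most $\omega K$ rounds have $Z_j=1$, and

$$
\sum_{j\le Q}(1+h+Z_j)\le Q\Big(1+\frac1{4\kappa n}+\omega\Big)\le Th. \tag{18}
$$

The last inequality uses (17).

Suppose that these conclusions hold and that $\mathcal E\le1$. A round with $Z_j=1$ lasts at most $1+Z_j$. If $Z_j<1$, continued silence would produce an error above $1$ at elapsed time $1+Z_j+h$. The round must then end with a transmission by that time, provided that time is within the horizon. By induction on $j$ and (18), it is within the horizon for every $j\le Q$.

The sensor thus transmits at least $Q-\omega K\ge K+1$ times, which violates the budget. Hence $\mathbb P(\mathcal E>1)\ge1-2e^{-n^2/2}$. By Remark 1 and Lemma 3,

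$$
J^{\rm ad}\ge(1-2e^{-n^2/2})\,r_L\ge\Big(1-\frac1{4n}-O(\omega)\Big)J^*. \qquad ∎
$$
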